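# Logic Cuts for Processing Networks: A Counterexample and Short Proofs of Corrected Completeness Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the main theorem of Hooker, Yan, Grossmann and Raman, that "premiere cuts" imply all logic cuts for an acyclic processing network with fixed charges, is false as stated. A network with five units refutes it. We then prove in a few lines that premiere cuts do imply every cut that is a logic cut for *all* positive input and output coefficients. For fixed coefficients we give a larger family of cuts that is complete. We also determine exactly the networks on which the original statement holds for every choice of coefficients. They include those in which no unit has two inputs and those in which no unit has two outputs.

## 1 Introduction

A processing network design problem asks which units to install when each unit has a fixed cost and consumes and produces materials in fixed proportions. Hooker, Yan, Grossmann and Raman [4] observed that designs containing idle units can be discarded, and they called the resulting constraints *logic cuts*. Their *premiere cuts* require an installed unit to have an installed supplier for each input and an installed recipient for each output. Their Theorem 1 asserts that, once these cuts are imposed, no logic cut can remove another feasible design. The argument passes through a dominance criterion, four lemmas on logical implications and an averaging step.

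That theorem cannot be proved at full strength, because it is false. Premiere cuts record which units are connected, but a unit can also be forced to stand idle by proportions that do not match. The premiere cuts themselves remain correct. Only their completeness fails.

We prove three replacements, all for the acyclic model of [4].

- Theorem 1 says that premiere cuts are complete among cuts that do not depend on the coefficients. This is weaker than the printed statement, but it holds for every network. The proof sends one unit of flow along each connection between installed units and reads off the coefficients.
- Theorem 2 gives a complete family of cuts for every network with any fixed coefficients.
- Theorem 3 identifies the networks on which the printed statement holds for all coefficients.

The idea of running all installed units at once is taken from the proof in [4]. Connectivity conditions resembling premiere cuts also appear in the axioms of Friedler, Tarjan, Huang and Fan [3]. Our other tools are classical. Fitting a matrix to a prescribed pattern by adding up paths or cycles is familiar in combinatorial matrix theory (see Saunders and Schneider [5]). Theorem 2 is a form of Farkas' lemma, proved by the usual nearest-point argument, and Tefagh and Boyd [7] use such certificates for metabolic networks. Theorem 3 is a network version of the criteria for sign-central matrices studied by Ando and Brualdi [1] and Brualdi and Dahl [2]. Our proofs invoke none of these results.

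We know of no earlier correction of the theorem. Our references are to the 1992 report. The abstract of the journal version repeats the claim of completeness, but we have not seen its text.

Section 2 presents the counterexample. Section 3 gives the definitions, and Section 4 reduces completeness to a question about flows. Section 5 contains the short proof of Theorem 1, Section 6 treats fixed coefficients, and Section 7 mentions two remaining questions.

## 2 Illustration of a Missing Cut

Consider a network with units $1,\dots,5$, two flow-conserving nodes $u,v$, and arcs
$$(1,2),\quad (2,u),\quad (2,v),\quad (u,3),\quad (v,3),\quad (3,4),\quad (u,5).$$
Unit 1 is a source, unit 4 receives the product, and unit 5 is a purge. Let $Z_i$ be the throughput of unit $i$, and let $y_i=1$ if the unit is installed.

Unit 2 sends $Z_2/2$ to each of $u$ and $v$. Unit 3 draws $Z_3/3$ from $u$ and $2Z_3/3$ from $v$. All other coefficients are 1, so that units 2 and 3 conserve mass. The balances are
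$$Z_1=Z_2,\qquad \tfrac12Z_2=\tfrac13Z_3+Z_5,\qquad \tfrac12Z_2=\tfrac23Z_3,\qquad Z_3=Z_4 .$$
Their solutions are the multiples of $(4,4,3,3,1)$. Thus either every unit runs or none does.

A design with $y_2=1$ and $y_5=0$ therefore carries no flow, and it can be replaced by $y=0$ at no greater cost. This makes
$$y_2\Rightarrow y_5 \tag{1}$$
a logic cut. The premiere cuts, however, are
$$y_1\Leftrightarrow y_2,\qquad y_2\Leftrightarrow y_3,\qquad y_3\Leftrightarrow y_4,\qquad y_5\Rightarrow y_2,\qquad y_2\Rightarrow(y_3\vee y_5).$$
The design $y=(1,1,1,1,0)$ satisfies all of them and is feasible with zero flow. It violates (1). **Hence Theorem 1 of [4] is false.**

The error enters in Lemmas 5 and 6 of [4]. The minimal logic cut $y_3\Rightarrow y_5$ contradicts the former, since unit 5 is neither a predecessor nor a successor of unit 3. Cut (1) contradicts the latter. Assuming generic coefficients would not help, because without the purge there can be flow only if the output ratio of unit 2 equals the input ratio of unit 3.

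## 3 Definition of the Problem

A *processing network* is a finite directed acyclic graph whose nodes are *units* or *structural nodes*. All sources and sinks are units. A *port* $p=(i,e)$ consists of a unit $i$ and an arc $e$ incident to it, so it is an input or an output of $i$. Each port has a coefficient $a_p>0$, written $\alpha_{ij}$ or $\beta_{ij}$ in [4]. With capacities $M_i>0$ and fixed costs $d\ge0$, the model is
$$
\begin{aligned}
\max\quad & cq-dy\\
\text{s.t.}\quad & \textstyle\sum_{e\text{ into }v}q_e=\sum_{e\text{ out of }v}q_e &&\text{for each structural node } v,\\
& q_e=a_pZ_i &&\text{for each port } p=(i,e),\\
& Z_i\le M_iy_i,\quad y_i\in\{0,1\} &&\text{for each unit } i,\\
& q,Z\ge0 .
\end{aligned}\tag{2}
$$
A *flow* is a nonnegative $x=(q,Z)$ satisfying the two sets of equations. Unit $i$ is *installed* if $y_i=1$.

The *projected epigraph* is the set of pairs $(x,z)$ such that $z\le cq-dy$ for some $y$ with $(x,y)$ feasible. As in [4], a restriction $y\in S$ is a *logic cut* if it leaves this set unchanged for all $c$ and all $d\ge0$. It is *nonvalid* if it excludes some $y$ that is feasible together with some $x$.

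A *link* is a directed path from one unit to another whose interior nodes are all structural. It *joins* the two ports at its ends. The *premiere cut* of a port $p$ of unit $i$ is
$$y_i\Rightarrow\bigvee\{\,y_k:\text{a link joins }p\text{ to a port of }k\,\}.$$
The units on the right are the immediate predecessors or successors of $p$ in the terminology of [4].

## 4 Characterizing Logic Cuts

It is convenient to describe a flow by the amounts sent along links. We write $\ell\ni p$ if link $\ell$ has $p$ as an end.

**Lemma 1** *A vector $Z\ge0$ is part of a flow if and only if there are numbers $\lambda_\ell\ge0$ such that*
$$\sum_{\ell\ni p}\lambda_\ell=a_pZ_i\qquad\text{for every port }p\text{ of every unit }i.\tag{3}$$

*Proof.* Sending $\lambda_\ell$ along each link $\ell$ conserves flow at structural nodes and puts the left side of (3) on the arc of $p$. Conversely, every $q\ge0$ conserved at structural nodes arises in this way. Extend an arc with positive flow in both directions, along arcs with positive flow, until units are reached. Subtract the least flow on this link from all its arcs, and repeat. Each step empties an arc. □

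Call a 0-1 point $y$ *operable* if some flow has $Z_i>0$ exactly when $y_i=1$. An operable point satisfies the premiere cuts. Indeed, if $Z_i>0$, then by (3) each port of $i$ lies on a link with $\lambda_\ell>0$, and the unit $k$ at the other end has $Z_k>0$.

**Lemma 2** *The restriction $y\in S$ is a logic cut for (2), with or without the premiere cuts added, if and only if $S$ contains every operable point.*

*Proof.* Suppose $S$ contains every operable point. Given a feasible $(x,y)$, remove the installed units with $Z_i=0$. The new design is operable, so it lies in $S$ and satisfies the premiere cuts. It admits the same $x$ at no greater cost. The projected epigraph is therefore unchanged.

Conversely, let $x$ be a flow showing that $y$ is operable, scaled down to meet the capacities. Take $c=0$ and $d=(1,\dots,1)$. Any $y'$ feasible with $x$ has $y'\ge y$, so only $y$ puts $(x,-dy)$ in the projected epigraph. Hence a logic cut retains $y$. □

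Every $y$ is feasible in (2) with $x=0$. For a given instance, then, the theorem of [4] says precisely that *every point satisfying the premiere cuts is operable*.

## 5 Completeness of Premiere Cuts

Premiere cuts are generated without looking at the coefficients. We now show that no cut with this property can improve on them.

**Theorem 1** *In any processing network, every point satisfying the premiere cuts is operable for some choice of positive coefficients. Consequently, once the premiere cuts are added to (2), no nonvalid restriction is a logic cut for all choices of positive coefficients.*

*Proof.* Let $y$ satisfy the premiere cuts. Put $Z=y$. Put $\lambda_\ell=1$ if both end units of $\ell$ are installed, and $\lambda_\ell=0$ otherwise. At each port $p$ of an installed unit define $a_p=\sum_{\ell\ni p}\lambda_\ell$, which is positive by the premiere cut of $p$. At any other port both sides of (3) vanish, and we take $a_p=1$. Now (3) holds, so $y$ is operable. By Lemma 2, no logic cut for these coefficients excludes $y$. □

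The theorem remains true if we allow only coefficients that conserve mass at every unit other than the sources and sinks. By the premiere cuts and acyclicity, each link between installed units extends to a source-to-sink path whose units are all installed. Send one unit of flow along every such path, put $Z=y$, and let $a_p$ be the resulting flow at each port $p$ of an installed unit. Give the other units any positive mass-conserving coefficients.

## 6 Logic Cuts for Fixed Coefficients

When the coefficients are given, the example shows that more cuts may be needed. Assign a real weight $w_p$ to each port. Call the weights *admissible* if $w_p+w_r\le0$ whenever a link joins $p$ and $r$. Let $W_i$ be the sum of $a_pw_p$ over the ports of unit $i$. For any $Z$ and $\lambda$, collecting terms gives
$$\sum_i\sum_{p\text{ of }i}w_p\Big(a_pZ_i-\sum_{\ell\ni p}\lambda_\ell\Big)=\sum_iW_iZ_i-\sum_{\ell}\lambda_\ell\,(w_p+w_r),\tag{4}$$
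where $p$ and $r$ in the last sum are the ends of $\ell$.

For admissible weights and a unit $i$ with $W_i>0$, define the *weighted cut*
$$y_i\Rightarrow\bigvee\{\,y_k:W_k<0\,\},\tag{5}$$
where an empty disjunction is false. The premiere cut of $p$ is the case in which $p$ has weight 1, the ports joined to it have weight $-1$, and all others have weight 0.

**Theorem 2** *For any processing network with fixed positive coefficients, a point is operable if and only if it satisfies all weighted cuts. Thus weighted cuts are logic cuts, and together they imply every logic cut.*

*Proof.* For a flow, the left side of (4) vanishes by Lemma 1, so admissible weights give $\sum_kW_kZ_k\le0$. If $W_i>0$ and $Z_i>0$, some $k$ must have $W_k<0$ and $Z_k>0$. Hence operable points satisfy (5).

Now suppose $y$ is not operable. Consider only the installed units, their ports and the links between them. Choose $Z_i\ge1$ and $\lambda_\ell\ge0$ to minimize $\sum_pw_p^2$, where
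$$w_p=a_pZ_i-\sum_{\ell\ni p}\lambda_\ell .$$
The possible vectors $w$ form a translate of a finitely generated cone. Such a cone is a polyhedron [6] and therefore closed, so the minimum is attained. It is positive, since $w=0$ would make $y$ operable.

Increasing $Z_i$ cannot lower the minimum, so $W_i\ge0$ for every installed $i$. Increasing $\lambda_\ell$ cannot lower it either, so $w_p+w_r\le0$ on each link considered. Equality holds when $\lambda_\ell>0$, because $\lambda_\ell$ can then also be decreased. Identity (4) now reads
$$0<\sum_pw_p^2=\sum_iW_iZ_i ,$$
and so $W_i>0$ for some installed $i$.

Give every remaining port the weight $-\max_p|w_p|$. The weights are then admissible, and no installed unit appears on the right of the cut (5) for $i$. Thus $y$ violates this cut. The second assertion follows from Lemma 2. □

In the example of Section 2, give the outputs of unit 2 toward $u,v$ the weights $2,-1$. Give the inputs of unit 3 from $u,v$ the weights $-2,1$, the input of unit 5 the weight $-2$, and all other ports the weight 0. Then $W=(0,\tfrac12,0,0,-2)$, and (5) is the missing cut (1).

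Finally, we ask when the coefficients do not matter. A *lock* of $y$ is a nonempty set $X$ of ports of installed units with the following property: whenever a link joins a port in $X$ to a port $r$ of an installed unit $k$, the port $r$ is not in $X$ but some other port of $k$ is. In the example, the output of unit 2 toward $u$ and the input of unit 3 from $v$ form a lock of $(1,1,1,1,0)$.

**Theorem 3** *A point is operable for all positive coefficients if and only if it has no lock. Hence Theorem 1 of [4] holds on a given network for all positive coefficients if and only if no point satisfying the premiere cuts has a lock.*

*Proof.* Suppose $y$ is not operable for some coefficients. By Theorem 2 it violates a weighted cut, so $W_k\ge0$ for all installed $k$, with strict inequality for at least one. Let $X$ be the set of ports of installed units with positive weight. It is nonempty. If a link joins $p\in X$ to a port $r$ of an installed unit $k$, then $w_r\le-w_p<0$. Thus $r\notin X$, and $W_k\ge0$ forces another port of $k$ into $X$. So $X$ is a lock.

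Conversely, let $X$ be a lock. No link joins two of its ports. We therefore get admissible weights by putting 1 on $X$, $-1$ on the ports joined to $X$, and 0 elsewhere. Let $N$ be the total number of ports, and take $a_p=N$ on $X$ and $a_p=1$ elsewhere. A unit with a port in $X$ has $W_i\ge N-(N-1)>0$. Any other installed unit has no port joined to $X$, so it has $W_i=0$. Thus $y$ violates a weighted cut and is not operable. □

This yields a condition that can be checked by inspection. Call an input *coupled* if it is the last arc of a directed path that starts at a unit with two or more outputs.

**Corollary 1** *If no unit has two coupled inputs, then Theorem 1 of [4] holds as stated, for all positive coefficients. In particular, it holds if every unit has at most one input, or if every unit has at most one output.*

*Proof.* Suppose $y$ satisfies the premiere cuts and has a lock $X$. Start at a port in $X$ and follow a link to an installed unit, as the premiere cut permits. Leave that unit by a port in $X$, which differs from the port of arrival, and continue in this way forever.

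Since the network is acyclic, the walk reverses direction infinitely often. A turn from upstream to downstream uses two outputs of one unit. A turn from downstream to upstream uses two inputs of one unit. The two kinds alternate, so some turn of the second kind lies between two of the first. Both of its inputs are coupled, contrary to the hypothesis. The result follows from Theorem 3. □

## 7 Future Research

We have not determined the complexity of recognizing the networks in Theorem 3. It would also be useful to know whether weighted cuts, which can be found by linear programming, shorten a branch-and-bound search enough to repay the cost of generating them.
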